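\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Il}{I_{\mathrm{loc}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\title{Subentropy under Local Measurements: Nearly Sharp Bounds\\
on the Accessible Information of Pure States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The least accessible information of a pure-state ensemble with a given average state is the subentropy of that state.
We study the same minimum when the signal is shared by $n$ parties restricted to local operations and classical communication (LOCC).
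In any finite local dimensions, they can extract a fraction of order $1/n$ of the subentropy.
If each holds a qubit and the average state has von Neumann entropy $S\ge1/n$, they can extract information of order $S/(n\log n)$.
Both bounds are optimal up to a factor $n^{o(1)}$.
More precisely, let $p$ be a prior on at most $2^n$ labels with entropy $H(p)\ge1/n$ and second largest entry $p_2$.
The least locally accessible information of an encoding in orthogonal pure states of $n$ qubits is $p_2+H(p)/n$, up to such a factor.
When $p_2\le H(p)/n$, the same formula holds for the minimum over all pure-state ensembles whose average has spectrum $p$.
Thus, for fixed $0<\delta<1$, orthogonal pure states can store $n^{1-\delta}$ uniform bits while the information obtained by any LOCC measurement tends to zero.
The construction is probabilistic and allows any finite number of rounds of communication.
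\end{abstract}

\section{Introduction}
\subsection{Subentropy and locally accessible information}
A label $i$ of probability $p_i$ is encoded in a pure state $\psi_i$, whose parts are given to $n$ distant parties.
The parties know the ensemble, measure their own systems, and exchange classical messages.
We ask how much information about the label is guaranteed by the spectrum of the average state alone.

For one party, Jozsa, Robb, and Wootters \cite{jrw} showed that the answer is the subentropy.
Patil \cite{patil} recently proved that subentropy is subadditive and derived from it a sharp spectral bound on discrimination error.
The receiver in these results may measure the whole signal.
Here the receiver is itself a composite system.

Two known facts suggest that pure states conceal little from local observers.
Any two orthogonal pure states are perfectly distinguishable by LOCC, for any number of parties \cite{walgate}.
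For this reason, quantum data hiding uses mixed states \cite{dlt}.
Moreover, Matthews, Wehner, and Winter \cite{mww} showed that for two parties the least locally accessible information, which they called the LOCC-subentropy, is at least a constant times the linear entropy of the average state.
It is therefore within a constant factor of the subentropy.

We show that many parties behave differently.
Pure states can then hide almost all information, and the relevant spectral quantity becomes the von Neumann entropy per qubit.

\subsection{Definitions and the main results}
All logarithms have base $e$ unless a base is shown.
We write $S$ and $H$ for the von Neumann and Shannon entropies.
The binary entropy is $h$, and $h^{-1}$ is its inverse with values in $[0,1/2]$.
We use the integral form of subentropy \cite{patil},
\begin{equation}\label{eq:Q}
 Q(\rho)=\int_0^\infty\Bigl[\frac1{1+t}-\frac1{\det(I+t\rho)}\Bigr]\frac{\dd t}{t^2}.
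\end{equation}
It satisfies $Q(\rho)\le S(\rho)$ and $Q(\rho)\le1-\lambda_{\max}(\rho)\le1-\Tr\rho^2$ \cite{datta,patil}.
Its supremum is $1-\gamma$, where $\gamma$ is Euler's constant, and uniform spectra approach this value.

Let $\{p_i,\psi_i\}$ be a finite ensemble of pure states with average $\rho$.
Its locally accessible information $\Il$ is the supremum of the mutual information between the label and the outcome of an LOCC protocol.
Protocols may use arbitrary local instruments with finitely many outcomes, and any finite number of rounds.

\begin{theorem}[Local lower bounds]\label{thm:lower}
Every ensemble of pure states of $n$ finite-dimensional parties satisfies
\begin{equation}\label{eq:lowerQ}
 \Il\ge\Bigl(\log2-\frac12\Bigr)\frac{1-\Tr\rho^2}{n}
 \ge\Bigl(\log2-\frac12\Bigr)\frac{Q(\rho)}n .
\end{equation}
If each party holds one qubit, then also
\begin{equation}\label{eq:lowerS}
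 \Il\ge(2\log2-1)\,h^{-1}\bigl(S(\rho)/n\bigr).
\end{equation}
\end{theorem}

Let $p_1\ge p_2\ge\cdots$ be a probability vector of length $2^n$, with zero entries allowed.
Let $\mathcal I_n(p)$ be the infimum of $\Il$ over ensembles of pure $n$-qubit states whose average has spectrum $p$.
This is the local counterpart of $Q(p)$.
Let $\mathcal I_n^\perp(p)$ be the infimum over orthonormal signals with prior $p$.

\begin{theorem}[Least locally accessible information]\label{thm:main}
There is an absolute constant $c_0>0$ with the following property.
For every $\varepsilon>0$, all $n\ge n_0(\varepsilon)$, and every $p$ with $H(p)\ge1/n$,
\begin{gather}
 \frac{c_0}{\log n}\Bigl(p_2+\frac{H(p)}n\Bigr)\le\mathcal I_n^\perp(p)
 \le n^{\varepsilon}\Bigl(p_2+\frac{H(p)}n\Bigr),\label{eq:main}\\
 \frac{c_0}{\log n}\,\frac{H(p)}n\le\mathcal I_n(p)\le\mathcal I_n^\perp(p).\label{eq:main2}
\end{gather}
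In particular, $\mathcal I_n(p)=H(p)\,n^{-1+o(1)}$ whenever also $p_2\le H(p)/n$.
\end{theorem}

Three choices of $p$ illustrate the theorem.
Spectra with $2^n-1$ equal small entries show that \eqref{eq:lowerS} is optimal up to $n^{o(1)}$ at every entropy in $[1/n,n\log2]$.
The spectra $(1-u,u/n,\ldots,u/n)$ show that the least value of $\Il$ at any fixed subentropy in $(0,1-\gamma)$ is $n^{-1+o(1)}$.
Finally, for fixed $0<\delta<1$, a uniform prior gives orthogonal pure states that store $n^{1-\delta}$ bits and have $\Il\le n^{-\delta+o(1)}$.

The upper bound rests on a single family of states.
For outcome distributions, put $d_H(P,P')^2=\sum_\nu(\sqrt{P(\nu)}-\sqrt{P'(\nu)})^2$.

\begin{theorem}[Orthogonal states with nearly equal local statistics]\label{thm:family}
For every $\varepsilon>0$ and all large $n$, there are an integer $m\in[n^{1-\varepsilon},n]$ and orthonormal $n$-qubit states $\psi_a$, indexed by $a\in\{-1,0,1\}^m$, with the following property.
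For every LOCC protocol there is a positive semidefinite real matrix $\Sigma$ such that its outcome distributions $P_a$ satisfy
\begin{equation}\label{eq:family}
 d_H(P_a,P_b)^2\le(a-b)^T\Sigma(a-b)\quad\text{for all }a,b,
 \qquad\Tr\Sigma\le n^\varepsilon .
\end{equation}
\end{theorem}
The matrix depends on the protocol, as it must by \cite{walgate}.
The parties can resolve any one direction in the label space, but only about $n^\varepsilon$ of the $m$ directions at once.

\subsection{Proof strategy and relation to earlier results}
For the lower bounds, all parties but one measure so as to leave the last party entangled with a purifying reference.
The subentropy bound is then applied to a single qubit.
The measurements adapt those of Walgate et al.\ \cite{walgate}, and the idea of localizing entanglement is due to Verstraete, Popp, and Cirac \cite{vpc}.
The choice of the last party by a telescoping sum follows the certification protocol of Gupta, He, and O'Donnell \cite{gho}.

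Earlier lower bounds on $\Il$ use random product measurements.
The bound of Sen(De), Sen, and Lewenstein \cite{ssl} depends on the individual signals.
The norm comparison behind \cite{mww} was extended to many parties by Lancien and Winter \cite{lw}, with a loss exponential in $n$.
In the other direction, the Scrooge ensemble \cite{jrw} gives $\mathcal I_n(p)\le Q(p)$.
We have found no example in the literature in which $\Il$ tends to zero while $Q(\rho)$ does not.

For Theorem~\ref{thm:family}, we first encode a Gaussian vector $X\in\mathbb R^m$ in mixed states so that local measurements cannot avoid revealing it.
The label is then stored in a phase $e^{i\kappa a\cdot X}$, which is lost once $X$ is known.
A superposition whose branch is revealed by the measurement also appears in \cite{gho}, where it defeats nonadaptive measurements.

The difficulty is to obtain total squared error $n^\varepsilon$ in dimension $n^{1-\varepsilon}$ against adaptive parties.
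We use a sequence of increasing frequencies, as in nonlinear modulation \cite{shannon}.
Higher frequencies are stored in correlations among more qubits.
Every protocol therefore meets the frequencies in increasing order, whichever qubits it measures first.
At each scale the likelihood is strongly log-concave except in a few directions, and we track the cost of correcting those directions.

Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:mixed} constructs the mixed states.
Section~\ref{sec:pure} proves Theorems~\ref{thm:family} and~\ref{thm:main}.
The appendix contains routine estimates for the random encoding.

\section{Localization and the lower bounds}\label{sec:lower}
A Hermitian matrix has constant diagonal in the Fourier transform of any of its eigenbases.
We call such a basis flat for the matrix.

\begin{lemma}[Balanced localization]\label{lem:local}
Let a reference and several parties share $(|0\rangle\Psi_0+|1\rangle\Psi_1)/\sqrt2$, where $|0\rangle,|1\rangle$ are orthonormal states of one party.
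Suppose that $\Psi_y$ is a unit vector with reference marginal $\varrho^y$.
The other parties can measure successively so that the remaining state is $(|0\rangle\chi_0+|1\rangle\chi_1)/\sqrt2$, where $\chi_y$ is a random unit vector of the reference and $\E|\chi_y\rangle\langle\chi_y|=\varrho^y$.
\end{lemma}
\begin{proof}
The marginals of the next party in $\Psi_0$ and $\Psi_1$ have a traceless difference.
In a flat basis for this difference, each outcome has the same probability in both states.
The conditional state thus has the same form, and its two reference marginals average to $\varrho^0$ and $\varrho^1$.
Repeat for each party.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Purify the ensemble as $\sum_i\sqrt{p_i}|i\rangle|\psi_i\rangle$.
Suppose that a protocol ends as in Lemma~\ref{lem:local}, and put $s=|\langle\chi_0|\chi_1\rangle|$.
Given the outcomes, the last party holds a pure-state ensemble whose average $\omega$ has eigenvalues $(1\pm s)/2$.
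By \cite{jrw}, a final measurement extracts information at least $Q(\omega)$.
Equation~\eqref{eq:Q} gives
\[
 Q(\omega)=\det\omega\int_0^\infty\frac{\dd t}{(1+t)(1+t+t^2\det\omega)}
 \ge4\det\omega\;Q(I_2/2).
\]
Since $Q(I_2/2)=\log2-\frac12$, the chain rule yields
\begin{equation}\label{eq:last}
 \Il\ge(\log2-\tfrac12)\,\E(1-s^2).
\end{equation}

Consider the process in which parties $1,\ldots,n$ measure in order, each in a flat basis for its conditional marginal.
Every outcome is uniform given the earlier ones.
The conditional reference states $\varrho_0,\ldots,\varrho_n$ form a martingale.
The first has the nonzero spectrum of $\rho$, and the last is pure.
Hence some $k$ satisfies $\E\|\varrho_k-\varrho_{k-1}\|_2^2\ge(1-\Tr\rho^2)/n$.
We may assume that $\rho$ is mixed, so party $k$ has dimension $d\ge2$.

Run the process for $k-1$ steps.
Let $\varrho^y$ be the reference state that outcome $y$ of party $k$ would give.
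Party $k$ instead applies the Kraus operators $(|y\rangle\langle y|+|y'\rangle\langle y'|)/\sqrt{d-1}$ with $y<y'$.
This selects a uniform pair, and Lemma~\ref{lem:local} applies.
Since $2(1-s^2)$ is the squared Hilbert--Schmidt distance between the two final reference states, convexity gives
\[
 \E(1-s^2)\ge\tfrac12\E\|\varrho^y-\varrho^{y'}\|_2^2
 =\frac d{d-1}\,\E\|\varrho_k-\varrho_{k-1}\|_2^2 .
\]
Together with \eqref{eq:last}, this proves \eqref{eq:lowerQ}.

For qubits, choose $k$ with $\E[S(\varrho_{k-1})-S(\varrho_k)]\ge S(\rho)/n$ instead.
The left side is the expected Holevo quantity of the equiprobable pair $\varrho^0,\varrho^1$.
That quantity is jointly convex, so $\E h((1-s)/2)\ge S(\rho)/n$.
Concavity of $h$ gives $\E(1-s^2)\ge\E(1-s)\ge2h^{-1}(S(\rho)/n)$, which proves \eqref{eq:lowerS}.
\end{proof}

\section{Mixed states that local measurements must identify}\label{sec:mixed}
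\subsection{Protocols and matching states}
For $z=(z_1,\ldots,z_n)$ with $z_k\in\mathbb R^3$ and $|z_k|\le1$, put
\[
 E(z)=\bigotimes_{k=1}^n(I+z_k\cdot\sigma),\qquad t(z)=\frac1n\sum_k|z_k|^2,
\]
where $\sigma$ is the vector of Pauli matrices.
An LOCC protocol on qubits is a finite tree.
Each node has an effect $wE(z)$, which is the sum of the effects of its children.
Passing to a child changes at most one vector $z_k$.
The root has $w=1$ and $z=0$, and $w$ is the probability of the node in the maximally mixed state.
We always extend the tree by splitting the factors at each leaf into rank-one terms, one qubit at a time.
This refines the measurement and gives $t=1$ at every leaf.

A string $e$ is a nonidentity tensor product $P_e$ of Pauli matrices and identities.
We write $k\in e$ if it acts on qubit $k$, and $e\setminus k$ for the result of deleting that factor.
The monomial $z_e=2^{-n}\Tr[P_eE(z)]$ satisfies $|z_e|\le1$.
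Write $e\sim f$ when the supports intersect, including the case $e=f$.
A matching is a set of strings with disjoint supports, possibly empty.
For a finite indexed family $\cH$ of strings, define
\[
 \cM(y)=\sum_{F}\prod_{e\in F}y_e,\qquad
 \tau_c=2^{-n}\sum_F\prod_{e\in F}c_eP_e,\qquad
 Z(c,z)=\Tr[\tau_cE(z)]=\cM\bigl((c_ez_e)_e\bigr),
\]
where both sums run over the matchings in $\cH$.
The first step of the next proof is the standard induction for the independence polynomial; see \cite{ss}.

\begin{lemma}[Matching states]\label{lem:matching}
Suppose that each string meets at most $d\ge2$ members of $\cH$, counting itself, and let $\eta\le1/(12d)$.
Then $\tau_c$ is a state for every real $c$ with $\|c\|_\infty\le\eta$.
For real $y$ with $\|y\|_\infty\le\eta$, we have $\cM(y)>0$, $|\partial_e\log\cM(y)|\le4$, and
\begin{equation}\label{eq:expansion}
 \log\cM(y)=\sum_ey_e-\frac12\sum_{e\sim f}y_ey_f+\mathcal R(y).
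\end{equation}
With absolute constants, $|\mathcal R|=O(|\cH|d^2\eta^3)$, $|\partial_e\mathcal R|=O(d^2\eta^2)$, and $\nabla^2\mathcal R$ has operator norm $O(d^2\eta)$.
\end{lemma}
\begin{proof}
Put $\mu=1/(3d)$ and allow complex $y$ with $\|y\|_\infty\le\mu$.
Let $\cM_{\mathcal S}$ be the polynomial of a subfamily $\mathcal S$.
We claim that $|\cM_{\mathcal S}|\ge(1-1/d)|\cM_{\mathcal S\setminus e}|>0$ for $e\in\mathcal S$.
Indeed, $\cM_{\mathcal S}=\cM_{\mathcal S\setminus e}+y_e\cM_{\mathcal S'}$, where $\mathcal S'$ omits all strings meeting $e$.
Induction on $|\mathcal S|$ gives $|\cM_{\mathcal S'}|\le(1-1/d)^{1-d}|\cM_{\mathcal S\setminus e}|\le3|\cM_{\mathcal S\setminus e}|$, and the claim follows.
Consequently $|\partial_e\log\cM|\le(1-1/d)^{-d}\le4$, and by continuity every $\cM_{\mathcal S}$ is positive at real points.

Substitute $c_eP_e=(\mu I+c_eP_e)-\mu I$ in $\tau_c$ and expand.
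The coefficient of $\prod_{e\in F}(\mu I+c_eP_e)\ge0$ is $2^{-n}\cM_{\mathcal S}(-\mu,\ldots,-\mu)>0$, where $\mathcal S$ consists of the strings disjoint from $F$.
Thus $\tau_c\ge0$, and only the empty matching contributes to its trace.

The first two terms of \eqref{eq:expansion} form the Taylor polynomial of degree two.
Cauchy's estimates for the bounded function $\partial_e\log\cM$ give $|\partial_e\mathcal R(y)|\le8(\|y\|_\infty/\mu)^2$ for $\|y\|_\infty\le\mu/2$.
A second application bounds the absolute row sums of the symmetric matrix $\nabla^2\mathcal R$ by $32\eta/\mu^2$.
Integrating the gradient bounds $\mathcal R$.
\end{proof}

\subsection{The encoding}
Fix an integer $L\ge1000$, and let $R$ be a large even integer.
Constants may now depend on $L$, and limits refer to $R\to\infty$.
We write $A\lesssim B$ for $A\le(\log R)^{O(1)}B$.
Set
\begin{equation}\label{eq:parameters}
 \begin{gathered}
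 m=R^L,\qquad n=mR^{932},\qquad\Delta=R^{80},\qquad N=n\Delta,\qquad\lambda=R^{-500},\\
 r=R^{204},\qquad\omega_\ell^2=R^{\ell-10},\qquad t_s=R^{-2^{-s}}.
 \end{gathered}
\end{equation}
Thus $N\lambda^2=mR^{12}$.
The numerical exponents are not optimized; what matters is that they do not depend on $L$.

For each level $1\le\ell\le L$, sample $N$ lists of $2^\ell+1$ pairs, each pair consisting of a uniform qubit and a uniform Pauli axis.
Give each list a vector $g_e\sim N(0,I_m/m)$ and a uniform phase $\theta_e$.
All choices are independent.
Discard every list that repeats a qubit or shares two qubits with another list of any level.
The remaining lists define the strings $\cH_\ell$, and $\cH=\bigcup_\ell\cH_\ell$.
For $x\in\mathbb R^m$, put
\[
 c_e(x)=\lambda\cos(\omega_\ell\,g_e\cdot x+\theta_e)\quad(e\in\cH_\ell),\qquad\tau(x)=\tau_{c(x)}.
\]

\begin{lemma}[Properties of the encoding]\label{lem:design}
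With probability tending to one, the following hold for all $\ell$, $z$, $u\in\mathbb R^m$, $|x|\le n$, and orthogonal projections $\Pi$ of rank $r$.
\begin{enumerate}
\item[(a)] Each qubit lies in $O(\Delta)$ strings.
\item[(b)] $\sum_{e\in F}(g_e\cdot u)^2=O(|u|^2\log n)$ for every set $F$ of at most $2m$ strings.
\item[(c)] $\sum_{e\in\cH_\ell}\sum_{k\in e}z_{e\setminus k}^2\lesssim N\bigl(t(z)^{2^\ell}+R^{-40}\bigr)$.
\item[(d)] $\sum_{e\in\cH_\ell}z_e^2\sin^2(\omega_\ell\,g_e\cdot x+\theta_e)|\Pi g_e|^2\ge\frac{rN}m\bigl[\frac14(t(z)/3)^{2^\ell+1}-R^{-39}\bigr]$.
\item[(e)] $\sum_{e\sim f,\,e\ne f}|g_e\cdot\Pi g_f|=O(\Delta N\sqrt r/m)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:design}.
By (a), Lemma~\ref{lem:matching} applies with $d=O(\Delta)$.
Bounding each term of $\tau(x)$ by its norm gives
\begin{equation}\label{eq:flat}
 2^n\|\tau(x)\|_\infty\le e^{|\cH|\lambda}=e^{O(nR^{-420})}.
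\end{equation}

Stage $s$ of a protocol, for $1\le s\le L$, is the first node on its path with $t\ge t_s$.
Stage zero is the root.
The effects at each stage sum to $I$, and each stage refines the preceding one.
The rest of this section proves the following statement.

\begin{proposition}[Unavoidable estimation]\label{prop:estimate}
For all large $R$, some realization of the encoding has the following property.
Let $X\sim N(0,I_m)$, and apply any LOCC protocol, extended as above, to $\tau(X)$.
Then a function $\widehat X$ of the node at stage $L$ satisfies $\E|X-\widehat X|^2\lesssim R^{933}$.
\end{proposition}

\subsection{Curvature of the likelihood}
Fix an encoding that satisfies Lemma~\ref{lem:design}.
Let $z^s$ be the vector at stage $s$, with every coordinate rounded toward zero to a multiple of $n^{-10}$.
One step changes $t$ by at most $1/n$, so $t_s/2\le t(z^s)\le2t_s$.
By Lemma~\ref{lem:matching}, rounding changes $\log Z(c,z)$ by $o(1)$, uniformly in $c$.
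In particular, a node has probability within a factor two of $wZ(c,z^s)$ in the state $\tau_c$.

For $v,v'\in\mathbb R^{\cH}$, define
\begin{gather*}
 B_s(v,v')=\sum_{e\sim f}v_ev'_fz^s_ez^s_f,\qquad
 A_s(v)=\sum_ev_ez_e^s-B_s(c(X),v),\\
 \|v\|_{(s)}=\max_\ell\max_{e\in\cH_\ell}R^{-\min\{20,(\ell-s)_+\}}|v_e| .
\end{gather*}
The last norm discounts the levels that are still poorly visible at stage $s$.
Let $c^s(x)$ be $c(x)$ with all levels above $s+20$ set to zero.
Given $X$, let $\mathcal V$ consist of the vectors
\[
 c(X)-c^s(x),\qquad\partial_uc^s(x),\qquad\partial_u^2c^s(x),\qquad\partial_uc^s(x)-\partial_uc^{s'}(X),
\]
where $0\le s,s'\le L$, $|u|=1$, and $|x-X|\le n$.
Include also all vectors obtained from these by setting at most $2m$ entries to zero.

\begin{lemma}[Typical outcomes]\label{lem:typical}
For every protocol there is an event $\mathcal T$ of probability at least $1-e^{-m}$ on which, for $1\le s\le L$ and $v,v'\in\mathcal V$,
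\begin{align}
 |B_s(v,v')|&\lesssim N\|v\|_{(s)}\|v'\|_{(s)}+1/n,\label{eq:T1}\\
 |A_s(v)|&\lesssim\sqrt{mN}\,\|v\|_{(s)}+1/n,\label{eq:T2}\\
 B_{s-1}(v,v)-B_s(v,v)&\lesssim NR^{-52}\|v\|_\infty^2+1/n.\label{eq:T3}
\end{align}
\end{lemma}
\begin{proof}
Condition on $X$.
The vectors in $\mathcal V$ have entries at most $n$ in absolute value and depend on $(x,u)$ with Lipschitz constant polynomial in $n$.
Thus $\mathcal V$ has an $n^{-10}$-net of size $e^{O(m\log n)}$ in the maximum norm.
We prove the estimates on this net without the terms $1/n$, which cover the passage to $\mathcal V$.

Write $z=z^s$ and $M_k(v)=\nabla_{z_k}\sum_ev_ez_e\in\mathbb R^3$, and let $|e|$ be the size of the support of $e$.
Distinct strings share at most one qubit, so
\[
 B_s(v,v')=\sum_k\bigl(z_k\cdot M_k(v)\bigr)\bigl(z_k\cdot M_k(v')\bigr)-\sum_e(|e|-1)v_ev'_ez_e^2 .
\]
By Cauchy--Schwarz, \eqref{eq:T1} follows once we bound
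\begin{equation}\label{eq:seminorm}
 \sum_k|M_k(v)|^2+\sum_e|e|v_e^2z_e^2\le2\sum_e\sum_{k\in e}v_e^2z_{e\setminus k}^2+T_v(z).
\end{equation}
Here $T_v$ is the sum of $v_ev_fz_{e\setminus k}z_{f\setminus k}$ over $k$ and distinct $e,f$ with the same Pauli matrix at $k$.
We have $t_s^{2^\ell}=R^{-2^{\ell-s}}$ and $2^j\ge2j$ for integers $j\ge1$.
Hence Lemma~\ref{lem:design}(c) shows that the first term on the right is $\lesssim N\|v\|_{(s)}^2$.

To bound $T_v$, normalize $\|v\|_\infty=1$.
Its $O(n\Delta^2)$ terms are multiples of monomials of strings, each of which meets $O(\Delta^2)$ of the others.
Apply Lemma~\ref{lem:matching} to this new family, with coefficients $\Delta^{-5}v_ev_f$.
The resulting likelihood has mean one in the maximally mixed state, and its logarithm is $\Delta^{-5}T_v+O(n\Delta^{-6})$.
By Markov's inequality, $T_v>n$ has probability at most $\exp(-nR^{-400}/2)$ in that state.
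By \eqref{eq:flat}, it has probability at most $\exp(-nR^{-400}/4)$ in $\tau(X)$.
A union bound therefore gives $T_v\le n\|v\|_\infty^2\le N\|v\|_{(s)}^2$ throughout the net.
This proves \eqref{eq:T1}.

For $\|v\|_\infty\le\lambda R^{20}$, expansion \eqref{eq:expansion} gives
\begin{equation}\label{eq:LAN}
 Y_s(v):=\log\frac{Z(c(X)+v,z^s)}{Z(c(X),z^s)}=A_s(v)-\frac12B_s(v,v)+o(m),
\end{equation}
because $N\Delta^2\lambda^3R^{60}=mR^{-268}$.
Without rounding, $e^{Y_s(v)}$ would be a likelihood ratio martingale.
Thus $e^{Y_s(v)}$ and $e^{Y_s(v)-Y_{s-1}(v)}$ have bounded means.
For any $e^{O(m\log n)}$ fixed vectors, both exponents are at most $m\log^2n$, except with probability $o(e^{-m})$.

Apply the bound on $Y_s$ to $\pm\sqrt{m/N}\,v/\|v\|_{(s)}$, whose entries are at most $\lambda R^{14}$ in absolute value.
With \eqref{eq:T1}, this gives \eqref{eq:T2}.
Apply the bound on $Y_s-Y_{s-1}$ to $\pm\lambda R^{20}v/\|v\|_\infty$ and add the two results.
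The linear terms cancel, leaving \eqref{eq:T3}.
\end{proof}

Let $\Gamma$ be the standard Gaussian density on $\mathbb R^m$.
Define
\[
 W_s(x)=\frac{|x|^2}2-\log Z(c^s(x),z^s),\qquad
 \bar Z_s=\int\Gamma(x)Z(c^s(x),z^s)\dd x,\qquad\Lambda_s=R^{m(s+3)/2}.
\]
Let $J_s$ be the symmetric matrix with $u^TJ_su=B_s(\partial_uc^s(X),\partial_uc^s(X))$.
In particular, $J_0=0$.

\begin{lemma}[Curvature]\label{lem:curvature}
On the event $\mathcal T\cap\{|X|\le n\}$, the following hold for $1\le s\le L$.
\begin{enumerate}
\item[(i)] $\|\nabla^2W_s(x)-I-J_s\|_\infty\lesssim R^{s-2}$ whenever $|x-X|^2\le64mR^{2-s}$.
\item[(ii)] $J_s\ge J_{s-1}-R^{s-2}I$.
\item[(iii)] Fewer than $r$ eigenvalues of $J_s$ lie below $4R^s$.
\item[(iv)] $\Gamma(X)Z(c(X),z^s)\le\Lambda_s\bar Z_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a unit vector $u$ and a point $x$ as in (i), so that $\omega_s|x-X|\le8R^{-4}\sqrt m$.
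Put
\[
 \dot c=\partial_uc^s(x),\quad\dot c_0=\partial_uc^s(X),\quad\dot c_1=\partial_uc^{s-1}(X),\quad
 \ddot c=\partial_u^2c^s(x),\quad\delta=c(X)-c^s(x).
\]
Differentiating \eqref{eq:expansion} gives
\begin{equation}\label{eq:hessian}
 \partial_u^2W_s(x)=1+B_s(\dot c,\dot c)-A_s(\ddot c)-B_s(\delta,\ddot c)
 +O\bigl(\Delta^2\lambda\|\dot c\|_2^2+\Delta^2\lambda^2\|\ddot c\|_1\bigr).
\end{equation}

Call $e$ exceptional if $|g_e\cdot u'|>|u'|\log n/\sqrt m$ for $u'=u$ or for $u'=x-X$.
By Lemma~\ref{lem:design}(b), at most $2m$ strings are exceptional.
Write $v^\flat$ for $v$ with these entries set to zero.
The frequencies in $c^s$ are at most $\Omega=R^{10}\omega_s$.
Applying (b) to the exceptional set, and to a partition of $\cH$ into sets of size at most $m$, gives
\begin{gather*}
 \|\dot c\|_2^2\lesssim R^{12}\Omega^2,\qquad\|\ddot c\|_1\lesssim R^{12}\Omega^2/\lambda,\qquad
 \|\dot c-\dot c^\flat\|_2\lesssim\lambda\Omega,\qquad\|\ddot c-\ddot c^\flat\|_1\lesssim\lambda\Omega^2.
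\end{gather*}
The bounds for $\dot c$ also hold for $\dot c_0$ and $\dot c_1$.
Moreover, $\|\delta-\delta^\flat\|_1\le4\lambda m$ and $\|\ddot c^\flat\|_\infty\lesssim\lambda\Omega^2/m$.
At every stage, $|B_s(v,v')|$ is at most both $d\|v\|_2\|v'\|_2$ and $d\|v\|_1\|v'\|_\infty$.
Consequently the last term of \eqref{eq:hessian} is $\lesssim\Delta^2\lambda R^{12}\Omega^2=R^{s-318}$.
The same bound covers the error made by replacing the five vectors by their $\flat$ versions in any of the forms used below.

After this replacement, the definition of the discounted norm gives
\begin{gather*}
 \|\dot c^\flat\|_{(s)},\ \|\dot c_0^\flat\|_{(s)},\ \|\dot c_1^\flat\|_{(s)}\lesssim\frac{\lambda\omega_s}{\sqrt m},\qquad
 \|\ddot c^\flat\|_{(s)}\lesssim\frac{\lambda\omega_s^2}m,\qquad\|\delta^\flat\|_{(s)}\lesssim\lambda R^{-4},\\
 \|\dot c^\flat-\dot c_0^\flat\|_{(s)}\lesssim R^{-4}\frac{\lambda\omega_s}{\sqrt m},\qquad
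 \|\dot c_0^\flat-\dot c_1^\flat\|_{(s)}\lesssim R^{-10}\frac{\lambda\omega_s}{\sqrt m}.
\end{gather*}
For the last estimate, note that the difference is supported on level $s+20$.
Since $N\lambda^2\omega_s^2/m=R^{s+2}$, inequalities \eqref{eq:T1} and \eqref{eq:T2} yield
\[
 |B_s(\dot c,\dot c)-B_s(\dot c_0,\dot c_0)|+|B_s(\delta,\ddot c)|\lesssim R^{s-2},\qquad|A_s(\ddot c)|\lesssim R^{s-4}.
\]
This proves (i).
In the same way, $\|J_s\|_\infty\lesssim R^{s+2}$ and $|B_s(\dot c_0,\dot c_0)-B_s(\dot c_1,\dot c_1)|\lesssim R^{s-8}$.
As $\|\dot c_1^\flat\|_\infty\lesssim\lambda\Omega/\sqrt m$, inequality \eqref{eq:T3} gives $B_{s-1}(\dot c_1,\dot c_1)-B_s(\dot c_1,\dot c_1)\lesssim R^{s-30}$.
This proves (ii).

For a projection $\Pi$ of rank $r$,
\[
 \Tr(\Pi J_s)=\sum_{e\sim f}z_e^sz_f^s\,\nabla c^s_e(X)\cdot\Pi\nabla c^s_f(X).
\]
The diagonal terms are nonnegative.
Since $t_s^{2^s+1}\ge R^{-3/2}$, Lemma~\ref{lem:design}(d) bounds those of level $s$ below by a positive constant times $rR^{s+1/2}$.
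By Lemma~\ref{lem:design}(e), the off-diagonal terms total $O(\sqrt r\,R^{s+102})=O(rR^s)$.
Thus $\Tr(\Pi J_s)>4rR^s$, which proves (iii).

Finally, $\nabla^2W_s\le\beta I$ on the ball in (i), where $\beta=R^{s+5/2}$.
Integrate the resulting Taylor bound over that ball, pairing opposite points to remove the linear term.
This gives $\int e^{-W_s}\ge\frac12(2\pi/\beta)^{m/2}e^{-W_s(X)}$.
The vector $v=c(X)-c^s(X)$ has $\|v\|_{(s)}\le\lambda R^{-20}$.
Hence \eqref{eq:T1}, \eqref{eq:T2}, and \eqref{eq:LAN} give $|Y_s(-v)|\le m$.
The left side of (iv) is therefore at most $2e^m(\beta/2\pi)^{m/2}\bar Z_s\le\Lambda_s\bar Z_s$.
\end{proof}

\subsection{The estimator}
At each stage we add a quadratic penalty in the directions of small curvature.
Start with $x_0=0$ and $U_0=0$, and write
\[
 \cD_s=\{x:|x-x_s|\le\rho_s\},\qquad\rho_s^2=16mR^{1-s}.
\]
For $s\ge1$, let $\mu_s$ be the probability measure on $\cD_{s-1}$ with density proportional to $e^{-W_s-U_{s-1}}$, and let $x_s$ be its mean.
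Let $\Pi_s$ be the spectral projection of $\nabla^2(W_s+U_{s-1})(x_{s-1})$ for the eigenvalues below $3R^s$.
Put
\[
 U_s(x)=U_{s-1}(x)+2R^s|\Pi_s(x-x_s)|^2,\qquad
 F_s(x)=\begin{cases}\frac18R^{s-1}|\Pi_s(x-x_s)|^2,&x\in\cD_s,\\ m,&x\notin\cD_s.\end{cases}
\]
The estimate is $\widehat X=x_L$.
The objects at stage $s$ are defined for every tuple $(z^1,\ldots,z^s)$ of grid points.
They do not involve the vectors $g_e$ of levels above $s+20$.

The next lemma shows that those omitted levels average out.
Set $\varphi_s=\one_{\cD_{s-1}}e^{F_s-U_{s-1}}$, so that $0\le\varphi_s\le e^{2m}$, and put
\[
 \pi_s(x)=\frac{\Gamma(x)Z(c^s(x),z^s)}{\bar Z_s},\qquad
 f_s(x)=\min\Bigl\{\frac{\Gamma(x)Z(c(x),z^s)}{\bar Z_s},\,\Lambda_s\Bigr\}.
\]

\begin{lemma}[Averaging the high frequencies]\label{lem:average}
With probability tending to one over the encoding, every $s$ and every tuple of grid points satisfy
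\[
 \int\varphi_sf_s\le e^{O(R^{932}\log n)}\Bigl(1+2\int\varphi_s\pi_s\Bigr).
\]
\end{lemma}
\begin{proof}
Fix $s$ and the tuple.
Condition on the whole encoding except the vectors $g_e$ of levels above $s+20$, and assume Lemma~\ref{lem:design}(a).
Then $\varphi_s$, $\pi_s$, and $\bar Z_s$ are fixed.
We bound the moment of order $q=m/2$ of $\int\varphi_sf_s$.

Fix points $y_1,\ldots,y_q$.
Let $\mathcal N_j$ be the set of points of $\cD_{s-1}$ whose squared distance from the span of $y_1,\ldots,y_{j-1}$ is at most $mR^{-s-10}$.
It lies in a product of two balls of dimension $m/2$, with squared radii $16mR^{2-s}$ and $mR^{-s-10}$.
Its volume is thus at most $e^{O(m)}R^{-m(s+4)/2}$, and
\begin{equation}\label{eq:tube}
 \Lambda_s\int_{\mathcal N_j}\varphi_s\le1.
\end{equation}

Suppose that $y_j\in\cD_{s-1}\setminus\mathcal N_j$, and condition further on all $g_e\cdot y_i$ with $i<j$.
The omitted levels have $\omega_\ell^2\ge R^{s+11}$.
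Their arguments $\omega_\ell\,g_e\cdot y_j$ are therefore independent Gaussian variables of variance at least $R$.
Hence their coefficients $c_e(y_j)$ are independent, with means at most $\lambda e^{-R/2}$ in absolute value.
The function $Z$ is affine in each coefficient, and $|\partial_{c_e}\log Z|\le4$.
The conditional mean of $f_s(y_j)$ is thus at most $\exp(4|\cH|\lambda e^{-R/2})\pi_s(y_j)\le2\pi_s(y_j)$.
It follows that, for points in $\cD_{s-1}$,
\[
 \E\prod_{j=1}^qf_s(y_j)\le\prod_{j=1}^q\bigl[2\pi_s(y_j)+\Lambda_s\one_{\mathcal N_j}(y_j)\bigr].
\]
Multiply by $\prod_j\varphi_s(y_j)$ and integrate in the order $y_q,\ldots,y_1$.
By \eqref{eq:tube}, $\E(\int\varphi_sf_s)^q\le(1+2\int\varphi_s\pi_s)^q$.
There are $e^{O(n\log n)}$ tuples, and $n/q=2R^{932}$.
Markov's inequality and a union bound finish the proof.
\end{proof}

We also need a consequence of the Brascamp--Lieb inequality \cite{bl}.
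It states that a density $e^{-V}$ on a convex set with $\nabla^2V\ge\alpha I$ has covariance at most $I/\alpha$.
Applying this to the exponential tilts of such a measure $\mu$, with mean $\bar x$, gives $\int e^{\xi\cdot(x-\bar x)}\dd\mu\le e^{|\xi|^2/(2\alpha)}$.
For a projection $\Pi$, averaging over $\xi\sim N(0,\alpha\Pi/2)$ gives
\begin{equation}\label{eq:BL}
 \int\exp\Bigl(\frac\alpha4|\Pi(x-\bar x)|^2\Bigr)\dd\mu\le2^{(\operatorname{rank}\Pi)/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:estimate}]
Fix an encoding that satisfies Lemmas~\ref{lem:design} and~\ref{lem:average}.
Neither condition refers to the protocol.
Let $G_s=\mathcal T\cap\{X\in\cD_0\cap\cdots\cap\cD_s\}$.
On $G_{s-1}$, Lemma~\ref{lem:curvature}(i) applies to every $x\in\cD_{s-1}$.
We claim that on this event
\begin{equation}\label{eq:induction}
 \nabla^2(W_s+U_{s-1})\ge\tfrac12R^{s-1}I\ \text{ on }\cD_{s-1},\qquad
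 \operatorname{rank}\Pi_s<r,\qquad I+J_s+\nabla^2U_s\ge R^sI .
\end{equation}
The third statement is trivial for $s=0$.
The third statement for $s-1$, together with parts (i) and (ii) of the lemma, gives the first for $s$.
The matrix $\nabla^2(W_s+U_{s-1})(x_{s-1})$ is at least $J_s-R^{s-1}I$, so part (iii) gives the second.
Adding $4R^s\Pi_s$ to this positive matrix raises all its eigenvalues to at least $3R^s$.
Part (i) then gives the third.

By \eqref{eq:BL} with $\alpha=R^{s-1}/2$, we have $\mu_s(\cD_s^c)\le2^{m/2}e^{-2m}\le e^{-m}$ and $\int e^{F_s}\dd\mu_s\le2^{r/2}+1\le e^r$.
Since $U_{s-1}\ge0$, it follows that $\int\varphi_s\pi_s\le e^r$.
This last inequality depends only on the node at stage $s$.
Call a node regular if it holds.

On $G_{s-1}$ the node is regular, and by Lemma~\ref{lem:curvature}(iv) the minimum defining $f_s(X)$ is its first argument.
Therefore
\[
 \E\bigl[\one_{G_{s-1}}e^{F_s(X)-U_{s-1}(X)}\bigr]\le\sum_{\text{regular nodes}}2w\bar Z_s\int\varphi_sf_s .
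\]
Each $\tau_{c^s(x)}$ is a state, so $\sum w\bar Z_s\le2$.
By Lemma~\ref{lem:average}, the right side is at most $e^{K}-1$ for a number $K\lesssim R^{932}$ that does not depend on $s$.
Put $K_s=\E[\one_{G_s}U_s(X)]$.
Jensen's inequality for the variable $\one_{G_{s-1}}(F_s-U_{s-1})(X)$ gives
\begin{equation}\label{eq:cost}
 \E[\one_{G_{s-1}}F_s(X)]\le K_{s-1}+K .
\end{equation}
On $\cD_s$ we have $U_s=U_{s-1}+16RF_s$.
Thus $K_s+K\le17R(K_{s-1}+K)$, and $K_s+K\le(17R)^sK$.
Outside $\cD_s$ we have $F_s=m$, so \eqref{eq:cost} also gives
\[
 \Pr(G_{s-1}\setminus G_s)\le(17R)^{s-1}K/m .
\]

Since $x_{j+1}\in\cD_j$ for each $j$, we have $|x_L-x_s|\le2\rho_s$.
Hence $|X-x_L|\le3\rho_s$ on $G_s$.
The complement of $G_0$ has probability at most $2e^{-m}$ and contributes $o(1)$ by Cauchy--Schwarz.
The growth of the failure probabilities is offset by the decay of the radii:
\[
 \E|X-x_L|^2\le o(1)+9\rho_L^2+\sum_{s=1}^L144\,mR^{2-s}\,\frac{(17R)^{s-1}K}{m}=O(RK).\qedhere
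\]
\end{proof}

\section{Pure states and the least accessible information}\label{sec:pure}
\subsection{A Gaussian construction}
Gaussian vectors with a prescribed covariance underlie the Scrooge ensemble and the proofs in \cite{patil}.
We use a correlated family of them.
As in \cite{gfe}, a random vector looks like its covariance to local measurements, provided that most of the system is still unmeasured.

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Assume $\varepsilon\le1$, take $L\ge1000/\varepsilon$, and first let $n$ be as in \eqref{eq:parameters}.
Use the encoding of Proposition~\ref{prop:estimate}, and put $\kappa=\log n$.
Let $(\xi_a)$ be centered, jointly circular complex Gaussian vectors in $(\mathbb C^2)^{\otimes n}$ with
\[
 \E\,\xi_a\xi_b^*=C_{ab}:=\E\bigl[e^{i\kappa(a-b)\cdot X}\tau(X)\bigr].
\]
They exist because the block matrix $(C_{ab})$ is positive semidefinite.
Put $D_{ab}=\xi_a\xi_b^*-C_{ab}$.
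For a Pauli operator $P$, Wick's formula and \eqref{eq:flat} give
\[
 \E|\Tr(PD_{ab})|^2=\Tr(PC_{aa}PC_{bb})\le2^{-n}e^{o(n)}.
\]
Let $|P|$ be the weight of $P$.
Since $\sum_P10^{-|P|}=1.3^n$ and $9^m=e^{o(n)}$, some realization satisfies
\[
 \sum_{a,b}\sum_P10^{-|P|}|\Tr(PD_{ab})|^2\le0.65^ne^{o(n)} .
\]
Fix it.
Expand $E(z)$ in Pauli operators and apply Cauchy--Schwarz.
Because $t_L\to0$,
\begin{equation}\label{eq:gaussian}
 |\Tr[D_{ab}E(z)]|^2\le0.65^ne^{o(n)}\prod_k(1+10|z_k|^2)\le0.81^n\qquad\text{if }t(z)\le2t_L .
\end{equation}

At $z=0$, this shows that the Gram matrix of the $\xi_a$ is within $3^m0.9^n$ of the matrix $(e^{-\kappa^2|a-b|^2/2})$ in operator norm.
The latter is the $m$th tensor power of a $3\times3$ matrix within $2e^{-\kappa^2/2}$ of the identity.
Thus the Gram matrix is within $n^{-3}$ of the identity.
Multiplication by its inverse square root gives orthonormal vectors $\psi_a$ with $\|\psi_a-\xi_a\|\le n^{-3}$.

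Fix a protocol, with leaf effects $E_\nu$, and put $\zeta_a(\nu)=e^{-i\kappa a\cdot\widehat X(\nu)}$.
These phases depend only on the node at stage $L$.
In the following sum we may therefore combine all leaves below each such node and apply \eqref{eq:gaussian}:
\[
 \sum_\nu\|E_\nu^{1/2}(\zeta_a\xi_a-\zeta_b\xi_b)\|^2
 \le\E\bigl|e^{i\kappa(a-b)\cdot(X-\widehat X)}-1\bigr|^2+4\cdot0.9^n .
\]
Replacing $\xi$ by $\psi$ changes the square root of the left side by at most $2n^{-3}$.
Set $\Sigma=2\kappa^2\,\E[(X-\widehat X)(X-\widehat X)^T]+I/n$.
Since $|a-b|\ge1$ for $a\ne b$, we obtain
\begin{equation}\label{eq:vector}
 \sum_\nu\|E_\nu^{1/2}(\zeta_a\psi_a-\zeta_b\psi_b)\|^2\le(a-b)^T\Sigma(a-b).
\end{equation}
As $\sqrt{P_a(\nu)}=\|E_\nu^{1/2}\psi_a\|$, the left side is at least $d_H(P_a,P_b)^2$.
Merging outcomes only decreases this distance.
Proposition~\ref{prop:estimate} gives $\Tr\Sigma\le R^{934}$.

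For general $n$, take the largest even $R$ with $R^{L+932}\le n$, and put the unused qubits in a fixed product state.
Their owners can contribute only shared randomness.
For large $n$, we have $m\ge n^{1-\varepsilon}$ and $R^{934}\le n^\varepsilon$.
\end{proof}

The phases in \eqref{eq:vector} also have a consequence for estimation.
Mao et al.\ \cite{mao} showed that, for every family of pure $n$-qubit states, adaptive single-qubit measurements attain a fraction $1/(4n)$ of the quantum Fisher information matrix.
The exponent of $n$ cannot be improved.

\begin{corollary}[Loss of Fisher information]
For every $\varepsilon>0$ and all large $n$, there is a family of pure $n$-qubit states with $m\ge n^{1-\varepsilon}$ real parameters whose quantum Fisher matrix at the origin is $4I_m$, while the Fisher matrix of every LOCC measurement there has trace at most $8n^\varepsilon$.
\end{corollary}
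\begin{proof}
Let $u_j$ be the coordinate vectors, put $v_j=(\psi_{u_j}-\psi_{-u_j})/\sqrt2$, and normalize $\psi_0+\sum_j\vartheta_jv_j$.
The $v_j$ are orthonormal and orthogonal to $\psi_0$, which gives the quantum Fisher matrix.
With $\beta_j=\sqrt2\sin(\kappa\widehat X_j)$, inequality \eqref{eq:vector} gives $\sum_\nu\|E_\nu^{1/2}(v_j-i\beta_j\psi_0)\|^2\le2\Sigma_{jj}$.
The $j$th derivative of the probability of $\nu$ is $2\operatorname{Re}\langle\psi_0|E_\nu|v_j-i\beta_j\psi_0\rangle$.
By Cauchy--Schwarz, the $j$th diagonal entry of the Fisher matrix is at most $8\Sigma_{jj}$.
\end{proof}

\subsection{Encoding an arbitrary prior}
Fix a measurement.
For a nonnegative vector $q$ of total mass $|q|$, let $\mathcal J(q)$ be $|q|$ times the mutual information for the prior $q/|q|$.
This function is nonnegative, concave, and homogeneous.
It is therefore nondecreasing in each entry of $q$.
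The next bound uses a standard comparison of divergences \cite{bm}.

\begin{lemma}[Information and Hellinger distance]\label{lem:hellinger}
Let $q$ be a prior on at most $n$ labels, where $n\ge2$, with outcome distributions $P_i$.
For any distribution $P_*$,
\[
 \mathcal J(q)\le O(\log n)\Bigl(\sum_iq_i\,d_H(P_i,P_*)^2+n^{-3}\Bigr).
\]
\end{lemma}
\begin{proof}
We have $u\log u-u+1\le(2+\log_+u)(\sqrt u-1)^2$.
Indeed, the difference of the two sides is convex in $\sqrt u$ and has a double zero at one.
The average distribution satisfies $\bar P\ge q_iP_i$, so $D(P_i\Vert\bar P)\le(2-\log q_i)\,d_H(P_i,\bar P)^2$.
Labels with $q_i<n^{-4}$ contribute $O(n^{-3}\log n)$ to $\mathcal J(q)=\sum_iq_iD(P_i\Vert\bar P)$.
For the others, convexity and the triangle inequality give $\sum_iq_id_H(P_i,\bar P)^2\le4\sum_iq_id_H(P_i,P_*)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $H=H(p)$.
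Since $H/n\ge n^{-2}$, the quantity $h^{-1}(H/n)$ is at least a constant times $H/(n\log n)$.
Thus \eqref{eq:lowerS} gives \eqref{eq:main2}.
For orthogonal signals, the two most likely ones can be distinguished perfectly \cite{walgate}.
Monotonicity of $\mathcal J$ then gives $\Il\ge2p_2\log2$.
This proves the lower bound in \eqref{eq:main}.

For the upper bound, use Theorem~\ref{thm:family} with $\varepsilon/3$ in place of $\varepsilon$.
For $0\le j\le m/2$, let group $j$ consist of the labels $2^j\le i<2^{j+1}$, and identify them with the strings $\beta\in\{0,1\}^j$.
The label in group zero is encoded by $\psi_0$.
For $j\ge1$, put $k=\min\{j,\lfloor\log_2(m/j)\rfloor\}$ and choose $j$ disjoint blocks of $2^{k-1}$ coordinates.
The vector $a(\beta)$ has one nonzero entry in each block and vanishes elsewhere.
In block $b$, this entry has sign $(-1)^{\beta_b}$, and its position is given by the next $k-1$ bits of $\beta$, read cyclically.
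The number of nonzero entries determines $j$, and the signs then determine $\beta$.
Thus the signals $\psi_{a(\beta)}$ are orthonormal.

Fix a protocol and write $\|a\|_\Sigma^2=a^T\Sigma a$.
Let $\beta$ be uniform in group $j$, and let $\beta^b$ be $\beta$ with bit $b$ flipped.
Each bit affects $k$ blocks, and each block depends on $k$ bits.
The difference $a(\beta)-a(\beta^b)$ is a signed sum of $2k$ coordinate vectors, each uniform in its block.
Hence
\[
 \delta_j:=\sum_b\E\|a(\beta)-a(\beta^b)\|_\Sigma^2\le8k^22^{-k}\Tr\Sigma
 \le O(\log^2n)\,n^{\varepsilon/3}\Bigl(2^{-j}+\frac jm\Bigr).
\]
Since $a(\beta)$ has mean zero, the Poincar\'e inequality on the cube gives $\E\|a(\beta)\|_\Sigma^2\le\delta_j$.

Raise every probability in group $j$ to $p_{2^j}$, which can only increase $\mathcal J$.
The group then has mass $q_j=2^jp_{2^j}$.
For $j\ge1$, this is at most $2\sum_{2^{j-1}<i\le2^j}p_i$.
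Since $p_i\le1/i$, we have $\sum_ip_i\log i\le H$.
It follows that $\sum_jq_j\le2$ and $\sum_jjq_j\le6H$.

Let $Y$ be the outcome, and split the information into that on the group index and that on $\beta$ within a group.
For the first part, apply Lemma~\ref{lem:hellinger} with $P_*=P_0$, together with \eqref{eq:family} and convexity of $d_H^2$.
For the second, independence of the bits gives $I(\beta;Y)\le\sum_bI(\beta_b;Y\mid\beta_{b'},\,b'\ne b)$, and the lemma applies to each term.
The grouped labels therefore contribute at most
\[
 O(\log n)\Bigl(\sum_{j\ge1}q_j\delta_j+n^{-2}\Bigr)
 \le O(\log^4n)\,n^{\varepsilon/3}\Bigl(p_2+\frac Hm\Bigr).
\]
Here we used $q_j2^{-j}\le p_2$ when $2^j\le m$, and $2^{-j}\le j/m$ otherwise.

The remaining labels have $i\ge2^{m/2}$, so their total mass $\eta$ is at most $3H/m$.
Encode them in a Haar random basis of the orthogonal complement of the signals already used.
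This space has dimension $D\ge2^{n-1}$.
The squared overlap of a basis vector with a fixed unit vector exceeds $n^2/D$ with probability at most $e^{-n^2/2}$.
A net of $e^{O(n\log n)}$ product vectors determines the largest product overlap within a factor two, as in \cite{gfe}.
Hence some basis has all squared overlaps with product states at most $8n^22^{-n}$.
Its outcome distributions are at most $8n^2$ times that of the maximally mixed state.
These labels thus contribute at most $\eta\log(8n^2)$.

Finally, revealing whether the label is grouped adds at most $h(\eta)=O(\log n)(\eta+n^{-2})$.
Summing the three contributions and using $m\ge n^{1-\varepsilon/3}$ proves \eqref{eq:main}.
\end{proof}

\section{Discussion}
Subentropy saturates at $1-\gamma$, so the guarantee for a single receiver hardly distinguishes a source of $\log n$ uniform bits from one of $n$ bits.
For $n$ separated qubits, the guarantee grows in proportion to the entropy over this whole range, up to a factor $n^{o(1)}$.
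For $M\ge2$ equiprobable orthogonal signals it is $1/M+(\log M)/n$, up to the same factor.
The first term reflects the local distinguishability of pairs, and the second the entanglement that can be localized on one qubit.

Several questions remain.
We do not know whether the term $p_2$ is also a lower bound for nonorthogonal signals, so $\mathcal I_n(p)$ is undetermined when $p_2$ is much larger than $H(p)/n$.
The proof uses the nested stages of a protocol and does not cover general separable measurements.
Finally, the states are not explicit and $n_0(\varepsilon)$ is very large.
It is open whether the factor $n^\varepsilon$ can be replaced by a power of $\log n$.

\appendix
\section{Estimates for the random encoding}\label{app:design}
\begin{proof}[Proof of Lemma~\ref{lem:design}]
The number of lists containing a given qubit has mean $O(\Delta)$, and $\Delta/\log n\to\infty$.
Chernoff's bound gives (a).
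The expected number of discarded lists is $O(N/n+N^2/n^2)=O(\Delta^2)$.
With probability tending to one, at most $n=NR^{-80}$ lists are discarded.

A $2m\times m$ matrix with independent $N(0,1/m)$ entries has norm above $3+y$ with probability at most $e^{-my^2/2}$.
There are at most $(LN)^{2m}$ choices of $2m$ lists.
Taking $y$ to be a large multiple of $\sqrt{\log n}$ proves (b), even before any lists are discarded.

In particular, $|g_e|^2=O(\log n)$.
All expressions below therefore have Lipschitz constant at most $n^5$ in $(z,x,\Pi)$.
It suffices to work on an $n^{-10}$-net, which has size $e^{O(n\log n)}$ because $rm\le n$.

For a list of level $\ell$ before discarding, let $z_e$ be the product of the listed coordinates of $z$.
Independence gives $\E z_e^2=(t(z)/3)^{2^\ell+1}$.
If one entry is omitted, the mean is $(t(z)/3)^{2^\ell}$.
The variable
\[
 z_e^2\sin^2(\omega_\ell\,g_e\cdot x+\theta_e)\min\{1,m|\Pi g_e|^2/r\}
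\]
lies in $[0,1]$ and has mean at least $\frac14(t(z)/3)^{2^\ell+1}$.
By Hoeffding's inequality, the sums of these variables over the $N$ lists deviate from their means by $O(\sqrt{Nn\log n})=O(NR^{-40}\sqrt{\log n})$ throughout the net.
Discarding changes each sum by $O(n)$.
This proves (c) and (d).

For (e), condition on the strings and assume (a).
The pairs of distinct intersecting strings can be divided into $O(\Delta)$ classes, in each of which no string occurs twice.
Within a class the variables $g_e\cdot\Pi g_f$ are independent, and
\[
 \E\exp\Bigl(\frac{m|g_e\cdot\Pi g_f|}{2\sqrt r}\Bigr)\le2\Bigl(1-\frac1{4r}\Bigr)^{-r/2}\le3 .
\]
A class has at most $LN$ pairs.
The sum of $|g_e\cdot\Pi g_f|$ over it therefore exceeds $6LN\sqrt r/m$ with probability at most $e^{-N}$.
A union bound over the classes and the net proves (e).
\end{proof}
\end{document}
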